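# Counting the knots of the solution path for lasso penalized multiplicative regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how many times variables can enter or leave the lasso penalized least product relative error (LPRE) estimator as the tuning parameter varies. For least squares with $p$ linearly independent covariates, there are fewer than $3^p$ such knots, whatever the sample size $n$. We show that no bound in terms of $p$ alone holds for the LPRE loss. Fix $p\ge2$, consider designs of full column rank, and let $R$ bound the absolute true linear predictor. For error-free data, the path can have $(n/(50p))^{p-1}$ knots when $n\ge100p$, even with $R=1$. If the log-errors are independent with a fixed density that is bounded and decays exponentially, then the expected number of knots is $O(\{(R+\log n)\log n\}^{(p-1)/2})$, uniformly over designs. Suppose also that the error and its reciprocal have equal means and finite variances. Then the largest expected number of knots has exact order $(R\log n)^{(p-1)/2}$ for $\log n\le R\le n^{1/3}$, and is $(\log n)^{p-1}$ up to a factor of order $\log\log n$ for $1\le R\le\log n$.

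**Keywords:** lasso; least product relative error; multiplicative regression model; random exponential sums; solution path

**Mathematics Subject Classification:** 62J07, 60G60, 90C31

## 1. Introduction

Prices, lifetimes and other positive responses are often described by the multiplicative regression model

$$\tilde Y=\exp(X^\top\beta)\,\epsilon, \tag{1.1}$$

where $X$ is a $p$-dimensional covariate vector and $\epsilon$ is a positive error. To fit this model on the scale of relative errors, [5] introduced the least absolute relative error criterion. Later, [6] introduced the least product relative error (LPRE) criterion, which is smooth and convex. Variable selection with the LPRE loss was studied in [7, 10].

Recently, Wan and Chen [17] gave oracle inequalities and an algorithm for the lasso penalized LPRE estimator. They observed that the range of the tuning parameter $\lambda$ is unusually wide for this loss, and selected $\lambda$ from 50 values with $\log\lambda$ between $-5$ and $15$. This raises the question of how often the selected model can change over that range. We call a value of $\lambda$ at which the signs of the estimator change a *knot*. Every method that follows the path exactly has to locate all the knots.

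For least squares the answer is known. The optimality conditions are linear, so a sign pattern never returns once it has been left, and [13] proved that the largest number of linear pieces is $(3^p+1)/2$. A polynomial bound holds after a Gaussian perturbation of the design [12], and exponentially long paths exist for support vector machines [9]. These results concern piecewise linear paths. Curved paths can be traced numerically [16], but we know of no result giving the order of their number of knots, for the LPRE loss or for the non-Gaussian likelihoods in [16].

The knots of the LPRE path are zeros of systems of exponential sums with $2n$ terms. For fixed $p$, fewnomial theory [2, 11] bounds the number of nonsingular zeros by $2^{O(n^2)}$. Bounds polynomial in $n$ hold in expectation when the coefficients are independent centered Gaussian variables [4, 8]. They do not apply to (1.1), where all the equations share the same $n$ positive errors.

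This paper makes three contributions. Let $R$ be a bound on the absolute true linear predictor, and let $p\ge2$ be fixed.

First, under a density condition on the errors, we bound the expected number of knots by a constant times $\{(R+\log n)\log n\}^{(p-1)/2}$ for every design of full column rank. The design is not perturbed, and no eigenvalue or compatibility factor enters. A version for the sparse part of the path allows $p>n$.

Second, under the usual LPRE moment conditions, we show that this order is attained for $\log n\le R\le n^{1/3}$. It is attained up to a factor of order $\log\log n$ for $1\le R\le\log n$.

Third, we show that the errors are responsible for this moderate growth. Without them the path can have a constant times $n^{p-1}$ knots, even for $R=1$.

Several ideas in the proofs have earlier sources. Square-root laws for real zeros appear in [3] for one variable and in [14] for Gaussian systems. Lemma 3.1 is a version for functions of the Macbeath region bound in [1], and our proof of it uses the change of variables of [15]. Bounding averaged counts by polynomial approximation follows the approach of [18].

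Section 2 gives the setting. The upper bound is proved in Section 3 and the lower bounds in Section 4. Section 5 concludes.

## 2. Models and estimation methods

### 2.1. Model, data, and LPRE loss

The design is deterministic, with rows $X_1^\top,\dots,X_n^\top$, and

$$\tilde Y_i=\exp(X_i^\top\beta^o)\,\epsilon_i,\qquad \max_i|X_i^\top\beta^o|\le R.$$

Write $e_i=\log\epsilon_i$ and $r_i(\beta)=\log\tilde Y_i-X_i^\top\beta$. Up to an additive constant, the LPRE loss is

$$L_n(\beta)=\frac1n\sum_{i=1}^n\left[\tilde Y_ie^{-X_i^\top\beta}+\tilde Y_i^{-1}e^{X_i^\top\beta}\right]=\frac2n\sum_{i=1}^n\cosh r_i(\beta).$$

We use the first of the following conditions for upper bounds and the second for lower bounds.

**(C1)** The $e_i$ are independent, and for some $M,\sigma>0$ each has a density bounded by $M\sigma^{-1}\exp(-|t|/\sigma)$.

**(C2)** The $\epsilon_i$ are independent copies of $\epsilon$, with $\mathbb E\epsilon=\mathbb E\epsilon^{-1}$ and $\mathbb E(\epsilon^2+\epsilon^{-2})<\infty$.

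The three error distributions simulated in [17] satisfy both conditions. Condition (C1) also holds for gamma, Weibull and Pareto errors.

### 2.2. Regularized estimation and its solution path

For $\lambda>0$, let

$$\hat\beta(\lambda)=\arg\min_{\beta\in\mathbb R^p}\ L_n(\beta)+\lambda\|\beta\|_1. \tag{2.1}$$

We always assume that this minimizer is unique, as it is when the design has full column rank. The path is then continuous, because the minimizers are locally bounded and their limits are minimizers.

A *knot* is a value $\lambda>0$ at which the vector $\operatorname{sgn}\hat\beta(\cdot)$ is not locally constant. Let $\mathcal K$ be the number of knots. Let $\mathcal K_s$ be the number of knots at which $\hat\beta$ has exactly $s$ nonzero coordinates.

### 2.3. The Karush-Kuhn-Tucker conditions at a knot

The Karush-Kuhn-Tucker conditions say that

$$\frac2n\sum_{i=1}^nX_{ij}\sinh r_i(\hat\beta)$$

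equals $\lambda\operatorname{sgn}\hat\beta_j$ if $\hat\beta_j\ne0$, and lies in $[-\lambda,\lambda]$ otherwise.

Let $\lambda$ be a knot and let $S$ be the support of $\hat\beta(\lambda)$. By continuity, some coordinate $j\notin S$ is nonzero at points arbitrarily close to $\lambda$. Its constraint is therefore tight at $\lambda$. Hence there are signs $\varsigma_l$, $l\in S\cup\{j\}$, such that

$$\sum_{i=1}^n(\varsigma_lX_{il}-\varsigma_jX_{ij})\sinh\big(X_i^\top\beta^o+e_i-X_{iS}^\top\hat\beta_S\big)=0,\qquad l\in S. \tag{2.2}$$

At a knot, $\lambda=\|\nabla L_n(\hat\beta)\|_\infty$, so distinct knots give distinct vectors $\hat\beta$. It follows that $\mathcal K_0\le1$ and $\mathcal K_p=0$. For $1\le s<p$, the number $\mathcal K_s$ is bounded by the total number of solutions of at most $(2p)^{s+1}$ systems (2.2), each with $s$ equations in $s$ unknowns.

## 3. Upper bounds

We use three classical results in $\mathbb R^k$, where $|\cdot|$ denotes the Euclidean norm.

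- *John's theorem.* A convex body lies between an ellipsoid and the $k$-fold dilate of that ellipsoid about its center. For a body symmetric about zero, the ellipsoid can be centered at zero and the factor is $\sqrt k$.
- *The area formula.* If $\Psi$ is a $C^1$ map into $\mathbb R^k$ defined near a Borel set $G$, and $\pi\ge0$ is Borel, then $\int_G|\det D\Psi|\,\pi(\Psi)=\int\#\{b\in G:\Psi(b)=y\}\,\pi(y)\,dy$.
- *Bézout's inequality.* A system of $k$ polynomials of degree at most $d$ has at most $d^k$ nonsingular zeros.

The first lemma covers a ball by sets on whose doubles a convex function is nearly affine.

**Lemma 3.1.** *Let $\rho\ge1$, and let $\phi:\mathbb R^k\to\mathbb R$ be convex and $\rho$-Lipschitz. The ball $\{|b|\le\rho\}$ is covered by at most $C_k\rho^k$ sets $b_j+\mathcal C_j$, where $\mathcal C_j$ is a convex body symmetric about zero, such that*

$$\phi(b_j+v)\le\phi(b_j)+\zeta^\top v+1\qquad\text{for all }v\in2\mathcal C_j,\ \zeta\in\partial\phi(b_j).$$

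*Proof.* Put $\psi(b)=\phi(b)+|b|^2/2$, let $\psi^*$ be its convex conjugate, and define

$$\Gamma_b(y)=\psi(b)+\psi^*(y)-b^\top y\ge0,\qquad P(b)=\{y:\Gamma_b(y)\le1\}.$$

Fix $b$ and any $y_0\in\partial\psi(b)$. Strong convexity gives $\Gamma_b(y)\le|y-y_0|^2/2$, so $P(b)$ contains the unit ball about $y_0$. If $y\in P(b)$, then $y^\top v\le\psi(b+v)-\psi(b)+1$ for all $v$, and so $|y|\le\rho+|b|+3/2$. Thus

$$\|v\|_b=\max_{y,y'\in P(b)}(y-y')^\top v$$

is a norm, and $\|v\|_b\ge2|v|$. Since $\Gamma_b$ is convex and vanishes at $y_0$,

$$|(y-y_0)^\top v|\le\max\{1,\Gamma_b(y)\}\,\|v\|_b\qquad\text{for all }y.$$

For $\|v\|_b\le1$ it follows that

$$0\le\Delta(v):=\psi(b+v)-\psi(b)-y_0^\top v=\sup_y\{(y-y_0)^\top v-\Gamma_b(y)\}\le\|v\|_b. \tag{3.1}$$

Now let $\|v\|_b\le1/4$, and use the identity $\Gamma_{b+v}(y)=\Gamma_b(y)+\Delta(v)-(y-y_0)^\top v$. If $y\in y_0+\frac12(P(b)-y_0)$, then $\Gamma_{b+v}(y)\le\frac12+\frac14+\frac18<1$. If $\Gamma_{b+v}(y)\le1$, then $\Gamma_b(y)\le4/3$. Therefore

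$$y_0+\tfrac12(P(b)-y_0)\subset P(b+v)\subset y_0+\tfrac43(P(b)-y_0), \tag{3.2}$$

and $\frac12\|\cdot\|_b\le\|\cdot\|_{b+v}\le\frac43\|\cdot\|_b$.

Let $U(b)=\{b+v:\|v\|_b\le1/8\}$. Consider points $b_j$ with $|b_j|\le\rho$ whose sets $U(b_j)$ are disjoint, and choose $y_j\in\partial\psi(b_j)$. By (3.2), the products

$$U(b_j)\times\{y_j+\tfrac12(P(b_j)-y_j)\}$$

are disjoint subsets of $\Omega=\{(b,y):|b|\le2\rho,\ y\in P(b)\}$.

By John's theorem, a translate of $P(b_j)$ lies between a centered ellipsoid $E$ and $kE$. Then $U(b_j)-b_j$ contains $E^\circ/(16k)$, where $E^\circ$ is the polar ellipsoid. The product $\operatorname{vol}(E)\operatorname{vol}(E^\circ)$ depends only on $k$. Hence each of the disjoint sets above has volume at least some $c_k>0$.

For two points of $\Omega$,

$$-(b-b')^\top(y-y')=\Gamma_b(y)+\Gamma_{b'}(y')-\Gamma_b(y')-\Gamma_{b'}(y)\le2.$$

Thus $b+y=b'+y'$ implies $|b-b'|^2\le2$. Also $|b+y|\le7\rho$ on $\Omega$. Integrating in the coordinates $(b,b+y)$ gives $\operatorname{vol}(\Omega)\le C_k\rho^k$. So the number of points $b_j$ is $O(\rho^k)$.

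Take a maximal such family. For every $b$ with $|b|\le\rho$, the set $U(b)$ meets some $U(b_j)$. Comparing norms at a common point gives $\|\cdot\|_{b_j}\le\frac83\|\cdot\|_b$, and so $\|b-b_j\|_{b_j}\le\frac13+\frac18<\frac12$. The sets $\mathcal C_j=\{v:\|v\|_{b_j}\le1/2\}$ therefore give a cover. The stated inequality follows from (3.1) with $y_0=\zeta+b_j$. □

The second lemma counts the solutions of systems such as (2.2). We apply Lemma 3.1 to the logarithm of the largest weighted minor of the coefficient matrix. This removes all dependence on the conditioning of that matrix.

**Lemma 3.2.** *Assume (C1). Let each of the families $(a_i)_{i\le n}$ and $(x_i)_{i\le n}$ span $\mathbb R^k$, and put $t_i(b)=\mu_i-x_i^\top b$ with $\mu_i\in\mathbb R$. Let $D\ge h\ge\log\{2n(1+1/\sigma)\}$. Denote by $\mathcal Z$ the number of solutions of*

$$\sum_{i=1}^na_i\sinh(t_i(b)+e_i)=0 \tag{3.3}$$

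*in $\mathcal D=\{b:\max_i|x_i^\top b|\le D\}$. Then*

$$\mathbb E\Big[\mathcal Z\,\mathbf 1\{\max_i|e_i|\le h\}\Big]\le C_kM^k(Dh)^{k/2}.$$

*Proof.* Constants in this proof depend only on $k$.

*Step 1: localization.* Put $\rho_0=\sqrt{D/h}$. By John's theorem and a linear change of variable, we may assume that $\mathcal D$ lies between the balls of radii $\rho_0/\sqrt k$ and $\rho_0$. Then $|x_i|\le\sqrt kD/\rho_0$.

For a $k$-element set $B\subset\{1,\dots,n\}$, let $A_B$ be the matrix with columns $a_i$, $i\in B$. Define

$$\phi(b)=\frac1h\max_{B,\delta}\Big\{\log|\det A_B|+\sum_{l\in B}\delta_lt_l(b)\Big\},$$

where the maximum is over invertible $A_B$ and $\delta\in\{-1,1\}^B$. This function is convex and $k^{3/2}\rho_0$-Lipschitz. Lemma 3.1 covers $\mathcal D$ by at most $C(D/h)^{k/2}$ deterministic sets. It suffices to show that each contributes at most $CM^kh^k$ to the expectation.

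Fix one of these sets. After an affine change of variable, it is a symmetric body $\mathcal C$ lying between the balls of radii $1$ and $\sqrt k$. Let $(B,\delta)$ attain the maximum at its center. For $i\notin B$, write $a_i=\sum_{l\in B}c_{li}a_l$. By Cramer's rule, $|c_{li}|$ is the factor by which $|\det A_B|$ changes when $l$ is replaced by $i$.

On $2\mathcal C$, each expression in braces exceeds the one for $(B,\delta)$ by at most $h$. Apply this to a change of one sign and to an exchange of one index. With $u_l=\exp(-\delta_lt_l)$, we obtain

$$u_l^2\le e^h,\qquad |c_{li}|\,u_l\,e^{\pm t_i}\le e^h\qquad\text{on }2\mathcal C. \tag{3.4}$$

*Step 2: solving for $k$ of the errors.* Condition on the $e_i$ with $i\notin B$, and suppose that they lie in $[-h,h]$. Put

$$\xi_l=\exp(\delta_le_l),\qquad g_l=-2\delta_lu_l\sum_{i\notin B}c_{li}\sinh(t_i+e_i).$$

Then (3.3) is equivalent to $\xi_l-u_l^2/\xi_l=g_l$ for $l\in B$. In turn, this is equivalent to $\Psi(b)=(\delta_le_l)_{l\in B}$, where

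$$\Psi_l=\log\Xi(g_l,u_l),\qquad \Xi(g,u)=\tfrac12\big(g+\sqrt{g^2+4u^2}\big).$$

Let $G=\{b\in\mathcal C:\|\Psi(b)\|_\infty\le h\}$ and $\pi(y)=\sigma^{-k}\exp(-\|y\|_1/\sigma)$. By (C1) and the area formula, the conditional contribution of $\mathcal C$ is at most

$$M^k\int_G|\det D\Psi|\,\pi(\Psi). \tag{3.5}$$

*Step 3: polynomial approximation.* By (3.4), each of $g_l$ and $u_l$ is a sum of at most $2n\le e^h$ terms $\pm\exp(\alpha+v^\top b)$, each bounded in absolute value by $e^{2h}$ on $2\mathcal C$. For one such term, let $V=\max_{b\in\mathcal C}v^\top b\ge|v|$. On $\mathcal C$, its homogeneous Taylor term of degree $j$ is bounded by

$$e^\alpha V^j/j!\le2^{-j}e^{\alpha+2V}\le2^{-j}e^{2h},$$

and the gradient of that Taylor term is bounded by $j2^{-j}e^{2h}$.

Thus the gradients of $g_l$ and $u_l$ are at most $Ce^{3h}$ on $\mathcal C$. Put $\varepsilon=c\,e^{-(5k+1)h}$ with $c>0$ small. There are Taylor polynomials $\tilde g_l,\tilde u_l$ of degree at most $d=O(h)$ which approximate $g_l,u_l$ and their gradients within $\varepsilon$ on $\mathcal C$. Set $\tilde\Psi_l=\log\Xi(\tilde g_l,\tilde u_l)$.

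The function $\Xi$ is $\sqrt2$-Lipschitz. Where $\Xi>0$, its second derivatives are at most $C/\sqrt{g^2+4u^2}\le C/\Xi$. For $b\in G$, we therefore have $\Xi\ge e^{-h}/2$ on the segment from $(g_l,u_l)$ to $(\tilde g_l,\tilde u_l)$. On this segment, the first and second derivatives of $\log\Xi$ are bounded by $Ce^h$ and $Ce^{2h}$, respectively. Hence $\tilde\Psi$ is smooth near $G$, and on $G$,

$$|D\Psi|\le Ce^{4h},\qquad|\Psi-\tilde\Psi|\le Ce^h\varepsilon,\qquad|D\Psi-D\tilde\Psi|\le Ce^{5h}\varepsilon.$$

For $c$ small enough, it follows that

$$\|\Psi-\tilde\Psi\|_\infty\le e^{-h}\le\sigma,\qquad|\det D\Psi-\det D\tilde\Psi|\le e^{-kh}\le\sigma^k.$$

The integral in (3.5) is consequently at most

$$\operatorname{vol}(\mathcal C)+e^k\int_G|\det D\tilde\Psi|\,\pi(\tilde\Psi). \tag{3.6}$$

Suppose that $\tilde\Psi(b)=y$ and $\det D\tilde\Psi(b)\ne0$. Then $b$ is a common zero of the polynomials $F_l=e^{2y_l}-e^{y_l}\tilde g_l-\tilde u_l^2$. It is a nonsingular zero, because at $b$

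$$\nabla F_l=-e^{y_l}\sqrt{\tilde g_l^2+4\tilde u_l^2}\;\nabla\tilde\Psi_l.$$

Bézout's inequality allows at most $(2d)^k$ such points for each $y$. Apply the area formula on the part of $G$ where $\det D\tilde\Psi\ne0$. The integral in (3.6) is at most $(2d)^k\int\pi=(4d)^k$. So (3.5) is at most $CM^kh^k$, as required. □

These lemmas give the main upper bound.

**Theorem 3.1.** *Assume (C1), and put $H=(1+\sigma)\log\{2n(1+1/\sigma)\}$. Let $1\le s<p$. If the minimizer in (2.1) is unique for all $\lambda>0$, and any $s+1$ columns of the design are linearly independent, then*

$$\mathbb E\,\mathcal K_s\le C_{s,M}\;p^{s+1}\{(R+H)H\}^{s/2}. \tag{3.7}$$

*In particular, for every design of full column rank,*

$$\mathbb E\,\mathcal K\le C_{p,M}\,\{(R+H)H\}^{(p-1)/2}. \tag{3.8}$$

*Proof.* Let $h\ge H$ and $\mathcal E(h)=\{\max_i|e_i|\le h\}$. On this event,

$$e^{|r_i(\hat\beta)|}\le nL_n(\hat\beta)\le nL_n(0)\le2ne^{R+h}.$$

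Hence $|X_i^\top\hat\beta|\le2R+3h$ along the whole path. Each system (2.2) has the form (3.3) with $k=s$, and the assumption on the columns gives both spanning conditions. Lemma 3.2 yields

$$\mathbb E[\mathcal K_s\mathbf 1_{\mathcal E(h)}]\le C_{s,M}\,p^{s+1}\{(R+h)h\}^{s/2}. \tag{3.9}$$

It remains to remove the truncation. Since $H\ge\sigma\log(2n)$, outside $\mathcal E(2jH)$ we have

$$1\le(2n)^{-j}\sum_{i=1}^n\exp\{|e_i|/(2\sigma)\}.$$

Tilt the distribution of one $e_i$ by the factor $\exp\{|e_i|/(2\sigma)\}$. The normalizing constant lies in $[1,4M]$, and the resulting errors satisfy (C1) with $(2M,2\sigma)$. So (3.9) holds for the tilted distribution with a different constant. Summing over the events $\mathcal E(2(j+1)H)\setminus\mathcal E(2jH)$ gives

$$\mathbb E\,\mathcal K_s\le C_{s,M}\,p^{s+1}\{(R+H)H\}^{s/2}\Big(1+\sum_{j\ge1}n(2n)^{-j}(j+1)^s\Big).$$

The series is bounded uniformly in $n$, which proves (3.7). Summing over $s\le p-1$ proves (3.8). □

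**Remark 1.** For a fixed error distribution, $H$ has order $\log n$. As the noise level $\sigma$ tends to zero, the bound grows only as a power of $\log(1/\sigma)$. The proof does not use the linearity of the true predictor, so the theorem also holds when $\log\tilde Y_i=\mu_i+e_i$ with arbitrary deterministic $|\mu_i|\le R$.

## 4. Lower bounds

### 4.1. Construction of the design

The design links the covariates in a chain. Whenever one coefficient crosses a certain interval, it forces the next coefficient to oscillate many times. The link is an exponential sum whose oscillations survive small relative changes in its terms.

**Lemma 4.1.** *Let $J$ be a positive integer, $0<\kappa\le1$ and $0<q\le1/\kappa$, with $Jq\kappa\ge63$. Put $\omega=\arctan q$ and $\gamma=(1+q^2)^{-J/2}$. For $0\le j\le J$, let*

$$x_j=(2j-J)\kappa,\qquad c_j=2^{-J}\binom Jj\sin\{(2j-J)\omega\},$$

*and define $f(\tau)=\sum_jc_j\sinh(x_j\tau)$. Then $\sum_j|c_j|\cosh(x_j\tau)\le\cosh^J(\kappa\tau)$. Moreover, there are points $\tau_0<\dots<\tau_m$ in $[1/4,1/2]$, with $m\ge Jq\kappa/21-2$, at which $f$ alternates in sign and*

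$$|f(\tau)|\ge\gamma\cosh^J(\kappa\tau).$$

*Proof.* We have $\cosh^Jz=2^{-J}\sum_j\binom Jj\cosh\{(2j-J)z\}$. This gives the first claim and shows that $f(\tau)=\operatorname{Im}\cosh^J(\kappa\tau+\mathrm i\omega)$.

The modulus of this complex power is at least $\{\cos\omega\cosh(\kappa\tau)\}^J=\gamma\cosh^J(\kappa\tau)$. Its argument is $\Phi(\tau)=J\arctan\{q\tanh(\kappa\tau)\}$. On $[1/4,1/2]$,

$$\Phi'(\tau)=\frac{Jq\kappa}{\cosh^2(\kappa\tau)\{1+q^2\tanh^2(\kappa\tau)\}}\ge0.6\,Jq\kappa.$$

So $\Phi$ increases by at least $0.15Jq\kappa$ over this interval. Take the successive points at which $|\sin\Phi|=1$. □

For $l=1,\dots,p-1$, choose parameters $(J_l,\kappa_l,q_l)$ as in Lemma 4.1 and a positive integer $N_l$. Denote the resulting quantities by $x_{lj}$, $c_{lj}$, $\gamma_l$, $f_l$ and $m_l$, and put $a_{lj}=\gamma_lc_{lj}/20$. Form an $n\times p$ matrix $Z$ as follows.

- Block $0$ consists of $N_0\ge0$ rows equal to $(1,0,\dots,0)$.
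- Block $l$, for $1\le l\le p-1$, consists of groups $j=0,\dots,J_l$ of $N_l$ identical rows each. A row in group $j$ has $x_{lj}$ in column $l$, $a_{lj}$ in column $l+1$, and zeros elsewhere.
- All remaining rows are zero.

Since $f_l$ changes sign on $(0,\infty)$, the vector $(a_{lj})_j$ is not a multiple of $(x_{lj})_j$. Thus each block $l\ge1$ has rank two, and $Z$ has full column rank. For $w>0$, take the design and true coefficient

$$X=Z\operatorname{diag}(1,w^{-1},\dots,w^{-1}),\qquad\beta^o=(1,0,\dots,0)^\top. \tag{4.1}$$

Then $\max_i|X_i^\top\beta^o|\le\max\{1,J_1\kappa_1\}$.

Use the coordinates $\theta_1=1-\beta_1$ and $\theta_l=-\beta_l/w$ for $l\ge2$. After rescaling $\lambda$, problem (2.1) is the minimization of

$$\sum_{i=1}^n\{\cosh(e_i+Z_i^\top\theta)-1\}+\lambda\Big(|1-\theta_1|+w\sum_{l\ge2}|\theta_l|\Big). \tag{4.2}$$

Let $V_l$ be the largest contribution of blocks $l+1,\dots,p-1$ to the first sum when $|\theta_{l+1}|\le2$ and $\theta_{l+2}=\dots=\theta_p=0$. In particular, $V_{p-1}=0$.

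**Lemma 4.2.** *Fix the errors, and suppose that the following hold for some $\nu>0$.*

*(a) In every group of each block $l\ge1$, the averages of $\epsilon_i$ and of $\epsilon_i^{-1}$ are within $\nu\gamma_l/10$ of $\nu$.*

*(b) $\nu N_l\gamma_l^2\cosh^{J_l}(\kappa_l/4)>40V_l$ for $l=1,\dots,p-1$.*

*(c) The minimizer of (4.2) at $\lambda=0$ has $\theta_1<1/4$.*

*Then $\mathcal K\ge m_1\cdots m_{p-1}$ for all sufficiently small $w>0$.*

*Proof.* First set $w=0$ in (4.2). The loss is strictly convex and coercive, so the minimizer $\theta(\lambda)$ is unique and continuous for $\lambda\ge0$.

Suppose that $\theta_l(\lambda)=\tau$ is one of the alternation points of $f_l$. Then $\theta_{l+1}(\lambda)$ minimizes $U+V$, where

$$U(z)=\sum_j\ \sum_{i\in\text{group }(l,j)}\cosh(e_i+x_{lj}\tau+a_{lj}z),$$

and $V(z)$ is the smallest contribution of the later blocks given $\theta_{l+1}=z$. Both functions are convex, and $0\le V\le V_l$ on $[-2,2]$.

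For $|z|\le2$, we have $|a_{lj}z|\le\gamma_l/10$. By (a), the group averages of $\exp\{\pm(e_i+a_{lj}z)\}$ are then within $\nu\gamma_l/4$ of $\nu$. Lemma 4.1 gives

$$\Big|\frac{20\,U'(z)}{\nu N_l\gamma_l}-f_l(\tau)\Big|\le\frac{\gamma_l}4\cosh^{J_l}(\kappa_l\tau).$$

Hence $U'$ has the sign of $f_l(\tau)$ throughout $[-2,2]$, and $|U'|>V_l$ there by (b).

If $f_l(\tau)>0$, then $(U+V)(-2)<(U+V)(-1)$, so convexity forces $\theta_{l+1}(\lambda)<-1$. In the same way, $f_l(\tau)<0$ forces $\theta_{l+1}(\lambda)>1$.

Call a closed interval of values of $\lambda$ a *sweep* of $\theta_l$ if $\theta_l\le1/4$ at one end and $\theta_l\ge1/2$ at the other. In a sweep, the intermediate value theorem gives points, in monotone order, at which $\theta_l$ equals the successive alternation points of $f_l$. At these points, $\theta_{l+1}$ is alternately below $-1$ and above $1$. Thus each sweep of $\theta_l$ contains $m_l$ sweeps of $\theta_{l+1}$ with disjoint interiors.

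By (c), and since $\theta_1(\lambda)\to1$ as $\lambda\to\infty$, there is a sweep of $\theta_1$ inside $(0,\infty)$. By induction, there are $m_1\cdots m_{p-1}$ intervals with disjoint interiors at whose ends $\theta_p$ has strictly opposite signs.

For fixed $\lambda$, the minimizer of (4.2) converges to $\theta(\lambda)$ as $w\downarrow0$. Indeed, it stays in a fixed compact sublevel set of the loss, and the limiting minimizer is unique. So these finitely many strict signs persist for small $w>0$. Each interval then contains a knot in its interior. □

### 4.2. Number of knots

We first apply the construction to data without errors.

**Theorem 4.1.** *Let $p\ge2$ and $n\ge100p$. There are a design of full column rank and a vector $\beta^o$ with $\max_i|X_i^\top\beta^o|\le1$ such that the responses $\tilde Y_i=\exp(X_i^\top\beta^o)$ give*

$$\mathcal K\ge\Big(\frac n{50p}\Big)^{p-1}.$$

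*Proof.* Take $N_0=0$, $N_l=1$, $J_l=J=\lfloor n/(p-1)\rfloor-1$, $\kappa_1=1/J$ and $q_l=1/\kappa_l$. Condition (a) holds with $\nu=1$. Condition (c) holds because the unpenalized minimizer is $\theta=0$.

For $l<p-1$, we have $V_l\le(J+1)\{\cosh(2J\kappa_{l+1})-1\}$. Choosing $\kappa_2,\dots,\kappa_{p-1}$ successively small enough therefore gives (b). Finally, $m_l\ge J/21-2\ge n/(50p)$, and Lemma 4.2 applies. □

With random errors, replication within groups makes condition (a) hold as long as $\gamma_l$ is at least a small negative power of $n$. This is the source of the factor $\log n$ below.

**Theorem 4.2.** *Fix $p\ge2$ and an error distribution satisfying (C2). There is $c_p>0$ such that, for all large $n$ and all $1\le R\le n^{1/3}$, some design of full column rank and some $\beta^o$ with $\max_i|X_i^\top\beta^o|\le R$ satisfy*

$$\mathcal K\ge\begin{cases}c_p\,(R\log n)^{(p-1)/2},&\log n\le R\le n^{1/3},\\[2pt] c_p\,(\log n)^{p-1}/\log\log n,&1\le R<\log n,\end{cases}$$

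*with probability tending to one uniformly in $R$.*

*Proof.* Let $\nu=\mathbb E\epsilon$, $h=200^{-p}\log n$, $\bar R=\max\{R,\log n\}$ and $N_0=\lfloor n/2\rfloor$. For $1\le l\le p-1$, take

$$J_l=\lfloor\bar R/200^{l-1}\rfloor,\qquad\kappa_l=1,\qquad q_l=\sqrt{h/J_l},\qquad N_l=\lfloor n^{1/2}\rfloor. \tag{4.3}$$

If $R<\log n$, replace the parameters of block $1$ by

$$J_1=\lfloor h/\log h\rfloor,\qquad\kappa_1=1/J_1,\qquad q_1=J_1,\qquad N_1=\lfloor n^{3/4}\rfloor. \tag{4.4}$$

For large $n$, these choices satisfy the requirements of Lemma 4.1, and $J_1\kappa_1\le R$. Blocks $1,\dots,p-1$ contain $O(n^{5/6})$ rows in total. Under (4.3) we have $\gamma_l\ge e^{-h/2}$, and under (4.4) we have $\gamma_1\ge(2J_1)^{-J_1}\ge e^{-h}$.

We now check the conditions of Lemma 4.2. There are $O(n^{1/3})$ groups, each with at least $\lfloor n^{1/2}\rfloor$ rows. By Chebyshev's inequality, (a) fails with probability $O(n^{-1/6}e^{2h})=o(1)$.

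When (a) holds and $l<p-1$,

$$V_l\le2p\nu\sqrt n\,(J_{l+1}+1)e^{2J_{l+1}}.$$

Suppose that block $l$ is given by (4.3). Since $\log\cosh(1/4)>0.03$, the left side of (b) is at least $\nu\lfloor\sqrt n\rfloor e^{0.03J_l-h}$. Also $2J_{l+1}\le0.01(J_l+1)$, $h\le0.005(J_l+1)$ and $J_l\to\infty$. So (b) holds for large $n$.

If block $1$ is given by (4.4), the left side of (b) is at least $\nu\lfloor n^{3/4}\rfloor e^{-2h}$, while $V_1=O(n^{0.51}\log n)$. So (b) holds in this case too.

For (c), compare the unpenalized minimizer with $\theta=0$. This gives

$$\sum_{\text{block }0}\cosh(e_i+\theta_1)\le\sum_{\text{blocks }0,\dots,p-1}\cosh e_i.$$

Divide by $\nu N_0$. The law of large numbers in block $0$ and Markov's inequality in the other blocks give $(1+o_P(1))\cosh\theta_1\le1+o_P(1)$. Hence $\theta_1\to0$ in probability.

Thus Lemma 4.2 applies with probability tending to one. Its threshold for $w$ depends on the errors, but a sufficiently small deterministic $w$ loses at most $1/n$ of this probability.

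Finally, $m_l\ge\sqrt{J_lh}/21-2$ under (4.3), and this is at least a constant times $\sqrt{\bar R\log n}$. Under (4.4), $m_1\ge J_1/21-2$, which is at least a constant times $\log n/\log\log n$. Multiplying these bounds proves the theorem. □

Let $\mathcal K^*(n,p,R)$ be the supremum of $\mathbb E\,\mathcal K$ over all designs of full column rank and all $\beta^o$ with $\max_i|X_i^\top\beta^o|\le R$. Theorems 3.1 and 4.2 together give the following result.

**Corollary 4.1.** *Fix $p\ge2$ and an error distribution satisfying (C1) and (C2). There are $c,C>0$ such that, for all large $n$,*

$$c\,(R\log n)^{(p-1)/2}\le\mathcal K^*(n,p,R)\le C\,(R\log n)^{(p-1)/2}\qquad\text{if }\log n\le R\le n^{1/3},$$

$$c\,\frac{(\log n)^{p-1}}{\log\log n}\le\mathcal K^*(n,p,R)\le C\,(\log n)^{p-1}\qquad\text{if }1\le R\le\log n.$$

**Remark 2.** The columns in (4.1) have very different lengths. For $p\ge3$, both lower bounds also hold with columns of equal length.

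To see this, let $W$ be the span of columns $2,\dots,p-1$ of $Z$, and let $z$ be the component of its first column orthogonal to $W$. Choose unit vectors $v_1,\dots,v_{p-1}$ forming a centered regular simplex in $W$. Use the columns $z+v_j/w$ for $j<p$, together with the last column of $Z$ rescaled to the same length. Choose $\beta^o$ so that $X\beta^o$ is unchanged.

If $X(\beta^o-\beta)=Z\theta$, then $\beta_j=(1-\theta_1)/(p-1)+O(w)$ for $j<p$ and $\beta_p=O(w)$, locally uniformly in $\theta$. Also, $\beta_p$ is a negative multiple of $\theta_p$. So the penalty again tends to $|1-\theta_1|$, and the proof of Lemma 4.2 applies unchanged.

## 5. Conclusions

On the lasso penalized LPRE path, an irrelevant covariate can enter and leave the model an unbounded number of times, even when $p=2$. For fixed $p$, full column rank and errors satisfying (C1) and (C2), the largest expected number of knots has order $(R\log n)^{(p-1)/2}$ in the range $\log n\le R\le n^{1/3}$. For bounded signals, these errors reduce the worst case from at least a constant times $n^{p-1}$ to at most a constant times $(\log n)^{p-1}$ in expectation.

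Some questions remain open. The bounds differ by a factor of order $\log\log n$ when $R<\log n$. We have not determined the order for $R>n^{1/3}$, the exact order without errors, or the best dependence of the constants on $p$. The designs in Section 4 are ill conditioned, so the lower bounds do not describe the paths to be expected from the Gaussian designs simulated in [17].

## References

1. S. Arya, G. D. da Fonseca, D. M. Mount, On the combinatorial complexity of approximating polytopes, *Discrete Comput. Geom.*, **58** (2017), 849–870.
2. F. Bihan, F. Sottile, New fewnomial upper bounds from Gale dual polynomial systems, *Mosc. Math. J.*, **7** (2007), 387–407.
3. P. Borwein, T. Erdélyi, G. Kós, Littlewood-type problems on [0,1], *Proc. London Math. Soc.*, **79** (1999), 22–46.
4. P. Bürgisser, A. A. Ergür, J. Tonelli-Cueto, On the number of real zeros of random fewnomials, *SIAM J. Appl. Algebra Geom.*, **3** (2019), 721–732.
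5. K. Chen, S. Guo, Y. Lin, Z. Ying, Least absolute relative error estimation, *J. Am. Stat. Assoc.*, **105** (2010), 1104–1112.
6. K. Chen, Y. Lin, Z. Wang, Z. Ying, Least product relative error estimation, *J. Multivariate Anal.*, **144** (2016), 91–98.
7. Y. Chen, H. Ming, H. Yang, Efficient variable selection for high-dimensional multiplicative models: a novel LPRE-based approach, *Stat. Papers*, **65** (2024), 3713–3737.
8. A. A. Ergür, M. L. Telek, J. Tonelli-Cueto, On the number of real zeros of random sparse polynomial systems, arXiv preprint, 2023.
9. B. Gärtner, M. Jaggi, C. Maria, An exponential lower bound on the complexity of regularization paths, *J. Comput. Geom.*, **3** (2012), 168–195.
10. M. Hao, Y. Lin, X. Zhao, A relative error-based approach for variable selection, *Comput. Stat. Data An.*, **103** (2016), 250–262.
11. A. G. Khovanskii, *Fewnomials*, American Mathematical Society, 1991.
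12. Y. Li, Y. Singer, The well tempered lasso, *Proceedings of the 35th International Conference on Machine Learning*, 2018.
13. J. Mairal, B. Yu, Complexity analysis of the lasso regularization path, *Proceedings of the 29th International Conference on Machine Learning*, 2012.
14. G. Malajovich, J. M. Rojas, High probability analysis of the condition number of sparse polynomial systems, *Theor. Comput. Sci.*, **315** (2004), 525–555.
15. G. J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.*, **29** (1962), 341–346.
16. M. Y. Park, T. Hastie, $L_1$-regularization path algorithm for generalized linear models, *J. R. Stat. Soc. B*, **69** (2007), 659–677.
17. M. Wan, W. Chen, Nonasymptotic oracle inequalities and alternating direction method of multipliers algorithm for adaptive lasso penalized multiplicative regression, *AIMS Math.*, **11** (2026), 6866–6909.
18. Y. Yomdin, G. Comte, *Tame geometry with application in smooth analysis*, Lecture Notes in Mathematics 1834, Springer, 2004.
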